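# Recourse-based Stochastic Nonlinear Programming: Short Proofs and Counterexamples for the W-condition and the Blockwise BFGS Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The central equivalence theorem of Kulkarni and Shanbhag says that, under a W-condition, almost sure feasibility of a first-stage decision is the same as feasibility on the support of the measure. We prove it in three sentences from the definition of the support, without their full-support assumption, density lemma or limiting argument. We take the W-condition in the sense that their proof uses: continuity along continuous recourse decisions. Continuity for each fixed recourse vector suffices when the constraint components are convex or concave in that vector, but fails to suffice in general.

We also examine their second principal claim, superlinear convergence of sequential quadratic programming (SQP) with blockwise BFGS updates. A three-scenario quadratic program shows that it is false as stated. We give a short proof of its conclusions for convergent primal-dual iterates with unit steps, assuming independent active constraints, Lipschitz second derivatives and a positive definite Hessian of the Lagrangian.

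## 1 Introduction

Kulkarni and Shanbhag [8] study the two-stage problem

$$
\text{SNLP}\qquad \min_x\ \{f(x)+\mathbb E_\mu[\mathcal Q(x;\omega)] : u(x)=0,\ x\ge0\}
$$

on a probability space $(\Upsilon,\mathcal F,\mu)$, where $\mathcal Q(x;\omega)$ is the value of

$$
\text{RNLP}(x;\omega)\qquad \min_{y\in\mathbb R^N}\ \{h(y;\omega): a(x,\omega)+d(y,\omega)=0,\ y\ge0\}.
$$

We take their main theorem to be Theorem 2.13, which they call their central equivalence result. We also treat Theorem 3.8, the rate-of-convergence claim in the algorithmic half of their paper.

**1. Feasibility and recourse.**

- (i) Theorem 2.2 proves the equivalence directly, under the continuity hypothesis used in the original proof. Open sets need not have positive measure, provided the support has measure one.
- (ii) The wording of that hypothesis also admits a weaker reading. Under it, the equivalence holds for convex or concave constraint components (Proposition 2.3) but can fail otherwise (Example 2.4).

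**2. Superlinear convergence.**

- (i) Both conclusions of [8, Theorem 3.8] can fail under its stated assumptions (Proposition 3.4). That theorem therefore cannot be proved at its printed strength.
- (ii) Theorem 3.3 recovers both conclusions when the Hessian of the Lagrangian is positive definite. It also assumes Lipschitz second derivatives, independent active constraints, eventual unit steps and primal-dual convergence. It does not require strict complementarity, summable errors, or bounded or accurate Hessian approximations.

The W-condition originates with Walkup and Wets [13], for linear recourse. The principle behind Theorem 2.2, that a closed condition holding almost surely holds on the support, is standard, and we claim no novelty for it. Geiersbach and Henrion [6, Lemma 3.4], for instance, prove a version for random vectors with a density by contradiction. Our observation is that the definition of support adopted in [8] makes any such intermediate result unnecessary.

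Blockwise updates are a case of the partitioned updates of Griewank and Toint [7]. We use the trace and log-determinant potential of Byrd and Nocedal [3]. Powell [10] and Byrd, Tapia and Zhang [4] deduced superlinear rates from convergence alone for other SQP updates, and the latter is the closest predecessor of Theorem 3.3. Bonnans [2] dispensed with strict complementarity. A recent use of the potential is by An [1], who obtains geometric decay of the errors from a separate descent estimate. We obtain it by multiplying the error by an exponential of the potential. Building quasi-Newton counterexamples from self-similar orbits follows Dai [5] and Mascarenhas [9].

Section 2 treats feasibility, section 3 treats the SQP method, and section 4 concludes.

## 2 Feasibility and recourse

Let $\Upsilon$ be a topological space whose open sets belong to $\mathcal F$. As in [8], the *support* of $\mu$ is

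$$
\tilde\Upsilon=\bigcap\{U\subseteq\Upsilon: U\text{ closed},\ \mu(U)=1\}, \tag{1}
$$

and we take $\mu(\tilde\Upsilon)=1$ throughout. This is automatic in a separable metric space. It also follows from Assumption 2.10 of [8], that nonempty open sets have positive measure, since then $\tilde\Upsilon=\Upsilon$.

Let $K_1=\{x:u(x)=0,\ x\ge0\}$, and let $Y$ be the space of continuous maps $\Upsilon\to\mathbb R^N$. For $x\in K_1$ and $y\in Y$, put

$$
U(x,y)=\{\omega: a(x,\omega)+d(y(\omega),\omega)=0,\ y(\omega)\ge0\}.
$$

The two sets of feasible first-stage decisions are

$$
\begin{aligned}
\mathcal C_1&=\{x\in K_1: U(x,y)\supseteq\tilde\Upsilon\ \text{ for some }y\in Y\},\\
\mathcal C_2&=\{x\in K_1: \omega\in U(x,y)\text{ almost surely, for some }y\in Y\}.
\end{aligned}
$$

### 2.1 The equivalence theorem

**Definition 2.1 (W-condition)** *(SNLP) satisfies the W-condition if $\omega\mapsto a(x,\omega)$ and $\omega\mapsto d(y(\omega),\omega)$ are continuous for all $x$ and all $y\in Y$.*

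This holds, for example, if each $a(x,\cdot)$ is continuous and $d$ is jointly continuous.

**Theorem 2.2 ([8, Theorem 2.13])** *Under the W-condition of Definition 2.1, $\mathcal C_1=\mathcal C_2$.*

**Proof:** The set $U(x,y)$ is closed, being the preimage of $\{0\}\times\mathbb R^N_+$ under a continuous map. If it has measure one, it contains $\tilde\Upsilon$ by (1). If it contains $\tilde\Upsilon$, it has measure one because $\tilde\Upsilon$ does. ■

The proof uses no property of the objective, and the same recourse decision serves for both notions of feasibility.

### 2.2 The pointwise reading of the W-condition

Definition 2.11 of [8] asks that $a(x,\omega)$ and $d(z,\omega)$ be continuous in $\omega$ for all $x$ and $z$. The proof there applies this with $z=y(\omega)$ for $y\in Y$, which is Definition 2.1. If $z$ ranges only over constant vectors, we speak of the *pointwise W-condition*. In the convex setting the two readings agree. This is a classical fact (cf. [11, Theorem 10.7]), and we include a proof.

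**Proposition 2.3** *Suppose each component of $d$ is either convex in $z\in\mathbb R^N$ for all $\omega$, or concave in $z$ for all $\omega$. Then the pointwise W-condition implies the W-condition, and hence $\mathcal C_1=\mathcal C_2$.*

**Proof:** Let $g$ be a component of $d$. Changing its sign if necessary, assume it is convex. Fix $y\in Y$ and $\omega_0$, and put $z_0=y(\omega_0)$. Let $M(\omega)$ be the maximum of $g(z_0+v,\omega)-g(z_0,\omega)$ over the $2N$ signed coordinate vectors $v$. Then $M$ is continuous.

For $\|v\|_1\le1$, convexity shows that the two increments $g(z_0\pm v,\omega)-g(z_0,\omega)$ are at most $M(\omega)\|v\|_1$ and have nonnegative sum. Hence, for $\omega$ near $\omega_0$,

$$
|g(y(\omega),\omega)-g(z_0,\omega)|\le M(\omega)\|y(\omega)-z_0\|_1 .
$$

As $\omega\to\omega_0$, the right side tends to zero and $g(z_0,\omega)\to g(z_0,\omega_0)$. ■

Without convexity, the pointwise reading is not sufficient.

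**Example 2.4** Take Lebesgue measure on $\Upsilon=[0,1]$, $N=1$, $K_1\neq\emptyset$, $h(z;\omega)=z^2$, $a\equiv-1$, and the familiar separately continuous function

$$
d(z,\omega)=\frac{2z\omega}{z^2+\omega^2},\qquad d(0,0)=0 .
$$

The pointwise W-condition holds, and $\mu$ has full support. For $\omega>0$ the constraint says $z=\omega$, so $y(\omega)=\omega$ is continuous and almost surely optimal. For $\omega=0$ the constraint says $-1=0$. Thus $\mathcal C_2=K_1$, while $\mathcal C_1=\emptyset$.

Assumption 2.1 of [8] asks that each $x\in\mathcal C_2$ admit a continuous optimal recourse, without saying for which $\omega$. If it is meant almost surely, Example 2.4 satisfies it. If it is meant for every $\omega$, it already asserts $\mathcal C_2\subseteq\mathcal C_1$. We have not used it.

## 3 Sequential quadratic programming with blockwise updates

Suppose now that there are finitely many scenarios. Collect $x$ and the recourse vectors into a vector $z$ with $m$ blocks, and absorb the probabilities into the objective. Then (SNLP) becomes

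$$
\min_z\ \{F(z): c(z)=0,\ z\ge0\}.
$$

The Lagrangian $\mathcal L(z,\lambda)=F(z)-\lambda^Tc(z)$ is a sum of functions that each involve one block of $z$. Superscripts denote blocks, $J_k$ is the Jacobian of $c$ at $z_k$, and $\zeta$ is the multiplier of $z\ge0$.

The method of [8] solves a quadratic program (QP) with a block diagonal matrix $H_k\succ0$. When a unit step is taken, $s_k=z_{k+1}-z_k$ satisfies

$$
\nabla_z\mathcal L(z_k,\lambda_{k+1})+H_ks_k=\zeta_{k+1},\qquad c(z_k)+J_ks_k=0,\qquad 0\le z_{k+1}\perp\zeta_{k+1}\ge0. \tag{2}
$$

Put $r_k=\nabla_z\mathcal L(z_{k+1},\lambda_{k+1})-\nabla_z\mathcal L(z_k,\lambda_{k+1})$. Each block $B=H_k^i$ is updated, with $s=s_k^i$ and $r=r_k^i$, by

$$
B_+=B-\frac{Bss^TB}{s^TBs}+\frac{rr^T}{s^Tr} \tag{3}
$$

if $s^Tr>0$, and is left unchanged otherwise.

In a basis beginning with $s$, (3) replaces the leading entry $s^TBs$ of the quadratic form by $s^Tr$ and preserves its Schur complement. Hence

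$$
B_+\succ0,\qquad \det B_+=\frac{s^Tr}{s^TBs}\det B. \tag{4}
$$

### 3.1 Superlinear convergence with a positive definite Hessian

**Assumption 3.1**

- (a) *$(z^*,\lambda^*,\zeta^*)$ is a KKT point at which the gradients of the active constraints, including bounds, are linearly independent.*
- (b) *$F$ and $c$ have Lipschitz second derivatives near $z^*$.*
- (c) *$(z_k,\lambda_k)\to(z^*,\lambda^*)$, and (2) holds for all large $k$.*
- (d) *$G=\nabla_z^2\mathcal L(z^*,\lambda^*)$ is positive definite.*

Condition (a) is assumed in [8]. The two parts of (c) appear there in Theorem 3.5 and equation (14). Conditions (b) and (d) are not stated there, but they are standard hypotheses of the BFGS convergence theorem invoked in the original proof. We do not use that theorem.

Define $\psi(B)=\operatorname{tr}B-\ln\det B$, as in [3], and $\delta(\gamma)=\gamma+2\sqrt\gamma$. Since $t-\ln t\ge t/2$ for $t>0$, we have $\psi(B)\ge\|B\|/2$ for $B\succ0$.

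**Lemma 3.2** *Let $B\succ0$, $s\ne0$ and $\|r-s\|\le\epsilon\|s\|$ with $\epsilon\le1/2$. Then $s^Tr>0$, the number $\gamma=\psi(B)-\psi(B_+)+\epsilon$ is nonnegative, and*

$$
\|(B-I)s\|\le\delta(\gamma)\|s\|,\qquad s^TBs\ge\exp(-1-\gamma)\|s\|^2. \tag{5}
$$

**Proof:** Scale $s$ and $r$ together so that $\|s\|=1$. Put $q=s^TBs$ and $t=s^Tr\ge1/2$. By (3) and (4),

$$
\psi(B)-\psi(B_+)=\Big(\frac{\|Bs\|^2}{q}-1-\ln q\Big)-\Big(\frac{\|r\|^2}{t}-1-\ln t\Big).
$$

Since $\ln t\ge1-1/t$, the second bracket is at most $\|r-s\|^2/t\le\epsilon$. Using also $\ln q\le2\sqrt q-2$, we get

$$
\gamma\ \ge\ \frac{\|Bs\|^2}{q}-1-\ln q\ \ge\ \|w\|^2,\qquad\text{where } w=\frac{Bs}{\sqrt q}-s .
$$

The first inequality gives $q\ge\exp(-1-\gamma)$. The second gives $|\sqrt q-1|=|s^Tw|\le\|w\|\le\sqrt\gamma$. Therefore $(B-I)s=\sqrt q\,w+(\sqrt q-1)s$ has norm at most $\delta(\gamma)$. ■

**Theorem 3.3** *Under Assumption 3.1, for any block diagonal $H_0\succ0$,*

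$$
\|(H_k-G)s_k\|=o(\|s_k\|)\qquad\text{and}\qquad\|z_{k+1}-z^*\|=o(\|z_k-z^*\|).
$$

**Proof:** Write $e_k=z_k-z^*$, and take $k$ large throughout.

*Step 1: Linearization.* Subtracting the KKT conditions at $z^*$ from (2) gives

$$
Ge_k+H_ks_k=J_k^T(\lambda_{k+1}-\lambda^*)+(\zeta_{k+1}-\zeta^*)+O(\|e_k\|^2) \tag{6}
$$

and $J_ke_{k+1}=O(\|e_k\|^2)$. Complementarity gives $e_{k+1}^T(\zeta_{k+1}-\zeta^*)\le0$. Multiplying (6) by $e_{k+1}^T$, we obtain

$$
e_{k+1}^T(Ge_k+H_ks_k)\le\eta_k^2\|e_k\|^2,\qquad 0\le\eta_k\to0. \tag{7}
$$

On the coordinates where $z^*>0$, both $\zeta_{k+1}$ and $\zeta^*$ vanish. By (a), the corresponding columns of the Jacobian at $z^*$ form a matrix of full row rank. So (6) also yields $\|\lambda_{k+1}-\lambda^*\|=O(\|e_k\|+\|H_ks_k\|)$.

Let $\epsilon_k$ be a sufficiently large constant multiple of $\|e_k\|+\|e_{k+1}\|+\|\lambda_{k+1}-\lambda^*\|$. Separability, (b) and the multiplier bound give, for every block $i$,

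$$
\|r_k^i-G^is_k^i\|\le\epsilon_k\|s_k^i\|,\qquad \epsilon_k\to0,\qquad
\epsilon_k=O\big((1+\|H_k\|)(\|e_k\|+\|e_{k+1}\|)\big). \tag{8}
$$

Replace $e_k,s_k,r_k,H_k$ by $G^{1/2}e_k$, $G^{1/2}s_k$, $G^{-1/2}r_k$, $G^{-1/2}H_kG^{-1/2}$. This preserves the blocks and the update (3), and changes $\eta_k$ and $\epsilon_k$ only by constant factors. We may thus take $G=I$ in (7) and (8).

*Step 2: One iteration.* Put

$$
\gamma_k=\psi(H_k)-\psi(H_{k+1})+m\epsilon_k. \tag{9}
$$

This is a sum of nonnegative terms, one for each block: the number $\gamma$ of Lemma 3.2 if $s_k^i\neq0$, and $\epsilon_k$ otherwise. The bounds (5) weaken as $\gamma$ increases, so they hold for $H_k$, $s_k$ and $\gamma_k$. Write $\delta_k=\delta(\gamma_k)$.

The left side of (7) equals $\|e_{k+1}\|^2+e_{k+1}^T(H_k-I)s_k$. Solving the resulting quadratic inequality gives

$$
\|e_{k+1}\|\le\eta_k\|e_k\|+\delta_k\|s_k\|.
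$$

The same left side also equals $(e_k+s_k)^T(e_k+H_ks_k)$. Since $\eta_k\le1$,

$$
\exp(-1-\gamma_k)\|s_k\|^2\le s_k^TH_ks_k\le-e_k^T(s_k+H_ks_k)\le(2+\delta_k)\|e_k\|\|s_k\|.
$$

Combining the two estimates,

$$
\|e_{k+1}\|\le(\eta_k+\phi(\gamma_k))\|e_k\|,\qquad \phi(\gamma)=\delta(\gamma)(2+\delta(\gamma))\exp(1+\gamma). \tag{10}
$$

*Step 3: A contracting quantity.* The function $\phi$ is continuous, vanishes at $0$ and grows at most exponentially. Hence there is $M>0$ with $\frac14+\phi(\gamma)\le\frac12\exp(M\gamma)$ for all $\gamma\ge0$. Set

$$
V_k=\|e_k\|\exp(M\psi(H_k)).
$$

By (9) and (10), $V_{k+1}\le\frac12\exp(Mm\epsilon_k)V_k\le\frac23V_k$. Since $\psi\ge0$, it follows that $\|e_k\|=O((2/3)^k)$.

As $\gamma_k\ge0$, (9) also gives $\|H_k\|\le2\psi(H_k)=O(k)$. Thus $\sum\epsilon_k<\infty$ by (8), and summing (9) gives $\sum\gamma_k<\infty$. So $\gamma_k\to0$, and the two conclusions follow from (5) and (10). ■

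### 3.2 Linear convergence with indefinite blocks

The assumptions of [8] provide positive definiteness only on the null space of the constraints, together with positive curvature along the steps. These cannot replace (d).

We use the local stable manifold theorem [12, Theorem III.7] in the following form. Let $P$ be a fixed point, not necessarily hyperbolic, of a smooth local diffeomorphism $S$. Let $E^s$ be the sum of the generalized eigenspaces of $DS(P)$ for eigenvalues of modulus less than one. Then there is an embedded $C^1$ disc through $P$, tangent to $E^s$, which $S$ maps into itself as a contraction in a suitable norm.

**Proposition 3.4** *There are a three-scenario quadratic program and initial data $z_0$, $H_0\succ0$ with the following properties:*

- *Assumption 3.1(a)–(c) holds, no bound is active, and $G$ is positive definite on the null space of the constraints.*
- *Every block satisfies $(s_k^i)^Tr_k^i>0$ at every iteration.*
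- *Every unit step satisfies the Armijo condition with constant $1/2$.*

*Nevertheless,*

$$
\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|}\to\frac1{\sqrt3}\qquad\text{and}\qquad\liminf_k\frac{\|(H_k-G)s_k\|}{\|s_k\|}>0 .
$$

**Proof:** *The problem.* For $j=1,2,3$, let $R_j$ be the reflection of $\mathbb R^2$ in the line at angle $\alpha_j=\pi/12+j\pi/3$. Put

$$
G^0=\tfrac98I,\qquad G^j=I+\tfrac{\sqrt5}{2}R_j .
$$

Then $\det G^j=-1/4$ for $j\ge1$, and $\sum_{j=0}^3G^j=\frac{33}{8}I$. With $\mathbf 1=(1,1)^T$, minimize

$$
F(z)=\tfrac12\sum_{j=0}^3(z^j-\mathbf 1)^TG^j(z^j-\mathbf 1)\quad\text{subject to}\quad z^j=z^0\ (j=1,2,3),\quad z\ge0 .
$$

This is (SNLP) with $x=z^0$ and three equally likely scenarios. On the feasible set, $F=\frac{33}{16}\|x-\mathbf 1\|^2$. So $x=\mathbf 1$ gives the unique KKT point, and $G$ is positive definite on the null space. We ignore the bounds until the end of the proof.

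*The iteration.* Let $v=(\cos\theta,\sin\theta)^T$, $n=(-\sin\theta,\cos\theta)^T$, and

$$
b_j(\theta)=v^TG^jv=1+\tfrac{\sqrt5}{2}\cos2(\theta-\alpha_j).
$$

Consider a feasible iterate and matrices of the form

$$
x-\mathbf 1=\rho(tv+n),\qquad H^0=G^0,\qquad H^j=G^j+\beta_jnn^T,\qquad \beta_j=\frac{D_j+1/4}{b_j(\theta)}, \tag{11}
$$

with $\rho,t>0$. Then $\det H^j=D_j$, so $H^j\succ0$ whenever $b_j(\theta)>0$ and $D_j>0$.

Put $\kappa=1+\frac8{33}\sum_{j=1}^3\beta_j$. The QP moves every block by the same vector

$$
s=-(I+(\kappa-1)nn^T)^{-1}(x-\mathbf 1)=-\rho(tv+n/\kappa),
$$

so that $x_+-\mathbf 1=\rho(1-1/\kappa)n$.

The update (3) fixes $H^0$ and makes each symmetric matrix $H^j_+-G^j$ annihilate $s$. The new state therefore has the form (11) again, with $v_+$ the direction of $-s$. Using (4), its parameters are

$$
t_+=\frac1{\kappa t},\qquad \theta_+=\theta+\arctan t_+,\qquad
D_{j,+}=\frac{b_j(\theta_+)}{b_j(\theta_+)+\beta_j\sin^2(\theta_+-\theta)}\,D_j. \tag{12}
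$$

Let $T$ be the map $(\theta,t,D)\mapsto(\theta_+,t_+,D_+)$, with $\theta$ taken modulo $2\pi$.

*A periodic orbit.* If $\theta$ is a multiple of $\pi/6$, the three numbers $b_j(\theta)$ are $1$ and $1\pm\sqrt{15}/4$ in some order. They are positive, and their reciprocals sum to $33$. At $D=0$ this gives $\kappa=3$, and so

$$
T(\theta,1/\sqrt3,0)=(\theta+\pi/6,1/\sqrt3,0).
$$

Thus $P=(0,1/\sqrt3,0)$ is a fixed point of $S=T^{12}$, and $T$ is smooth near the orbit of $P$.

*Positive definite initial data.* By (12), the Jacobian of $T$ along this orbit is block triangular. Its $(\theta,t)$ block has determinant $-1/(\kappa t^2)=-1$. Its $D$ block is diagonal with entries in $(0,1)$.

So $S$ is a local diffeomorphism, and the projection $\Pi$ onto the $D$ coordinates satisfies $\Pi\,DS(P)=\Lambda\Pi$ for a diagonal contraction $\Lambda$. Hence $\Pi$ annihilates the generalized eigenspaces for eigenvalues of modulus at least one, and $\Pi E^s=\mathbb R^3$. The restriction of $\Pi$ to the stable disc is therefore a submersion at $P$. In particular, the disc contains points arbitrarily close to $P$ with all $D_j>0$.

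Start at such a point. Its orbit stays close to the periodic orbit and converges to it. All $b_j$ and $D_j$ remain positive, so the matrices are positive definite and no update is skipped. Moreover,

$$
\frac{\|x_+-\mathbf 1\|}{\|x-\mathbf 1\|}=\frac{1-1/\kappa}{\sqrt{1+t^2}}\to\frac1{\sqrt3},\qquad
\frac{\|(H^j-G^j)s\|}{\|s\|}=\beta_j\sin(\theta_+-\theta).
$$

The last quantity has lower limit at least $1/16$, because $\beta_j>1/8$ and $\theta_+-\theta\to\pi/6$.

*The remaining properties.* The error decreases at every step, so a small initial $\rho$ keeps all bounds inactive. The matrices $H_k$ are bounded, so the multipliers converge by (2). Since the iterates are feasible, the merit function of [8], with slacks equal to $z$, reduces to $F$. Finally, $H_k\succeq G$ and $\nabla F(z_k)^Ts_k=-s_k^TH_ks_k$ give

$$
F(z_k+s_k)-F(z_k)\le\tfrac12\nabla F(z_k)^Ts_k. \qquad ■
$$

## 4 Summary and future directions

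With continuity along recourse decisions, the equivalence theorem of [8] follows from the definition of the support. Pointwise continuity suffices for convex or concave constraint components, but not in general.

The superlinear convergence theorem of [8] is false as printed. Under Assumption 3.1, which includes a positive definite Hessian of the Lagrangian, it follows from one matrix lemma and one contracting quantity. We have not shown that the linesearch eventually accepts unit steps in general. We also do not know whether the linear convergence in Proposition 3.4 occurs for an open set of initial data.
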